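# A Short Consistency Proof for Functional EM with Missing Panel Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moreno et al. (2020a) proposed a functional EM algorithm for panel count data with missing counts. Their main theorem bounds the error of the sample EM iterates, and together with consistency of the M-step it gives strong consistency. We give a short, self-contained proof of all three statements. The key observation is that the population M-step has a closed form: if counts are missing with probability $\epsilon$, it maps $\Lambda$ to $(1-\epsilon)\Lambda^*+\epsilon\Lambda$, where $\Lambda^*$ is the true mean function. One scalar inequality both proves this formula and controls the sample M-step. The only limit theorem used is the ordinary strong law of large numbers. The resulting theorem is also stronger. It holds for every $\epsilon\in(0,1)$ and every initialization, and the consistency of the M-step is both strong and uniform.

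## 1. Introduction

Studies of recurrent behaviors, such as smoking, often ask participants at random times how many events have occurred since their last report. The answers form panel count data, and the usual target of inference is the mean function of the underlying counting process. When some answers are missing, the functional EM algorithm of Moreno et al. (2020a) fills them in with increments of the current estimate, refits the mean function, and repeats.

The main result of that paper is its Theorem 2, which yields strong consistency (its Corollary 1) when combined with consistency of the M-step (its Proposition 2). The proof has two separate parts. The population part computes Gateaux derivatives, verifies gradient stability and a relaxed form of local strong concavity, and combines these with a first-order optimality condition. The sample part uses Helly's selection theorem, semicontinuity, a one-sided Glivenko–Cantelli theorem, and a uniqueness argument.

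Both parts shorten once one uses the fact that the Poisson log-likelihood is affine in the count. Given the observation times, a filled-in count has mean $(1-\epsilon)\Delta\Lambda^*+\epsilon\Delta\Lambda$. This is the increment of a function that already lies in the parameter space, so that function maximizes the population objective on every interval at once. To compare the sample maximizer with it, we bound the logarithm by a square root and round the observation times to a finite grid.

This paper contributes: (1) a closed form for the population M-step, which shows that it contracts globally by exactly $\epsilon$; (2) an elementary proof that the sample M-step is strongly consistent, uniformly in the current estimate; and (3) the main theorem of Moreno et al. (2020a) and its corollary, with a smaller contraction factor and fewer assumptions.

## 2. Related Work

The closest works are Moreno et al. (2020a) and its published revision (Moreno et al., 2020b), which contain the only analyses of this algorithm that we know. The first leaves open whether strong and uniform consistency can be obtained together. The revision streamlines the concavity lemma, but keeps the Gateaux derivatives, both regularity conditions, and optimization over a small ball around the unknown truth. Its contraction condition forces $\epsilon<1/4$, and it lists removal of the ball as an open problem. Our proof gives strong, uniform consistency with no ball. The revision also states a different sample result, an $n^{-1/3}$ rate in probability under an exponential moment condition, which we do not address. The complete data estimator used in the M-step is that of Wellner and Zhang (2000).

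**EM Theory.** The division into population and sample analyses, and the error recursion that joins them, come from Balakrishnan et al. (2017). We keep both, as Moreno et al. do. We do not need the regularity conditions that they adapt from Wu et al. (2016). The principle that the fraction of missing information governs the local rate of EM is due to Dempster et al. (1977), and it is a textbook fact that EM for a single mean with missing observations is an affine iteration. Our Theorem 1 shows that this remains exactly true, at the population level, for a monotone mean function.

**Consistency of Nonparametric Likelihood Estimators.** The inequality $\log z\le 2(\sqrt z-1)$ is a standard device in proofs of Hellinger consistency; see van de Geer (1993). Van der Vaart and Wellner (2000) showed that continuous transformations with integrable envelopes preserve Glivenko–Cantelli classes, and used this to simplify a consistency proof for interval censored data. Our sample argument is in the same spirit, and Lemma 2 is a uniform law of this known type. We prove it directly, using the quantile partition from the classical proof of the Glivenko–Cantelli theorem. No result cited in this section is used in our proofs.

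## 3. Model

### 3.1. Complete Data

Let $N$ be a counting process on $[0,\tau]$ with $N(0)=0$ and mean function $\Lambda^*(u)=\mathbb EN(u)$. A participant reports at a random number $K\ge1$ of random times $T=(T_1,\dots,T_K)$, where $0=T_0<T_1<\dots<T_K\le\tau$. For a function $g$, write $\Delta g_j=g(T_j)-g(T_{j-1})$. The complete counts are $\Delta N_1,\dots,\Delta N_K$. The parameter space is the convex set

$$\Theta=\{\Lambda:[0,\tau]\to[0,U]\ :\ \Lambda\text{ nondecreasing},\ \Lambda(0)=0\},$$

where $0<U<\infty$ is the constant called $U_{\rm all}$ by Moreno et al.

### 3.2. Missing Data

Let $s_j=1$ if $\Delta N_j$ is missing and $s_j=0$ otherwise. Participants $i=1,2,\dots$ are independent copies of $(N,K,T,s)$. For a quantity $f_j$ attached to the $j$th interval, put

$$Sf=\mathbb E\sum_{j=1}^K f_j,\qquad S_nf=\frac1n\sum_{i=1}^n\sum_{j=1}^{K_i}f_{ij}.$$

We drop the indices $i,j$ from now on. If $S|f|<\infty$, the strong law of large numbers gives $S_nf\to Sf$ almost surely.

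## 4. EM Algorithm

### 4.1. E-Step

For a current estimate $\Lambda\in\Theta$, the filled-in count is $W=(1-s)\Delta N+s\,\Delta\Lambda$. The population and sample $Q$-functions are

$$Q(\Lambda'|\Lambda)=S[W\log\Delta\Lambda'-\Delta\Lambda'],\qquad Q_n(\Lambda'|\Lambda)=S_n[W\log\Delta\Lambda'-\Delta\Lambda'],\tag{1}$$

with $0\log0=0$. They take values in $[-\infty,\infty)$.

### 4.2. M-Step

The population M-step maximizes $Q(\cdot|\Lambda)$ over $\Theta$. As in the theory of Moreno et al. (2020a), the sample M-step uses the nonparametric maximum likelihood estimator. Thus $M_n(\Lambda)$ denotes any maximizer of $Q_n(\cdot|\Lambda)$ over $\Theta_n$, the right-continuous step functions in $\Theta$ that jump only at observation times of the first $n$ participants.

A maximizer exists, because $Q_n(\Lambda'|\Lambda)$ is an upper semicontinuous function of the finitely many values of $\Lambda'$ at those times, and these values range over a compact set. Every member of $\Theta$ agrees at those times with a member of $\Theta_n$, so

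$$Q_n(M_n(\Lambda)|\Lambda)\ge Q_n(\Lambda'|\Lambda)\quad\text{for all }\Lambda'\in\Theta.\tag{2}$$

### 4.3. Algorithm

Choose $\Lambda^{(0)}\in\Theta$, sample sizes $n_1,n_2,\dots$, and a radius $R\in(0,\infty]$. A *sample EM sequence* satisfies

$$\Lambda^{(t+1)}\in\operatorname*{arg\,max}_{\Lambda'\in B_R(\Lambda^*)\cap\Theta_{n_{t+1}}}Q_{n_{t+1}}(\Lambda'|\Lambda^{(t)}),\tag{3}$$

where $B_R(\Lambda^*)$ is the closed ball for the distance in Section 5.2. Moreno et al. analyze finite $R$. The algorithm run in practice has $R=\infty$ and equal sample sizes. We treat both together.

## 5. Theory

Sections 5.1 and 5.2 give the assumptions and the distance. Section 5.3 states the basic inequality and uses it to solve the population M-step. Section 5.4 applies the same inequality to the sample, gives the main result, and recovers the original statement. Section 5.5 treats other sieves.

### 5.1. Assumptions

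1. $N$ is independent of $(K,T)$.
2. $\mathbb EK<\infty$.
3. $\Lambda^*(\tau)\le U$, so that $\Lambda^*\in\Theta$.
4. For some $\epsilon\in(0,1)$, $P(s_j=1\mid N,K,T)=\epsilon$ for all $j\le K$.

These follow from Assumptions 1, 3, 4 and 9 of Moreno et al. (2020a), except that $\epsilon<1$ follows from the hypothesis of their theorem (see Section 5.4). We do not need bounded counts, separated observation times, smoothness of $\Lambda^*$, or a lower bound on its increments.

### 5.2. Distance Metric

We use the same distance as Moreno et al., the $d_2$ distance of Wellner and Zhang (2000):

$$\|\Lambda_1-\Lambda_2\|=\big\{S(\Delta\Lambda_1-\Delta\Lambda_2)^2\big\}^{1/2}.$$

Here $\|\cdot\|$ is a seminorm, and $\Theta$ has diameter at most $U\sqrt{\mathbb EK}$.

### 5.3. Population Theory

For $\Lambda\in\Theta$, define

$$M(\Lambda)=(1-\epsilon)\Lambda^*+\epsilon\Lambda\ \in\Theta.\tag{4}$$

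Given also $\Lambda'\in\Theta$, write $m=\Delta M(\Lambda)$ and $x=\Delta\Lambda'$, and set

$$h=2\big(\sqrt{x/m}-1\big),\qquad \phi=Wh+m-x,\tag{5}$$

with $h=0$ when $m=0$.

**Lemma 1.** (Square Root Bound) *Outside a single null set, for all $\Lambda,\Lambda'\in\Theta$, the term $W\log m$ is finite and*

$$(W\log x-x)-(W\log m-m)\le\phi.\tag{6}$$

*Moreover,*

$$S\phi\le-\frac{\|\Lambda'-M(\Lambda)\|^2}{4U}.\tag{7}$$

*Proof.* See Appendix A.1.

**Theorem 1.** (Closed Form of Population EM) *For every $\Lambda\in\Theta$, the function $M(\Lambda)$ maximizes $Q(\cdot|\Lambda)$ over $\Theta$, and every other maximizer is at distance zero from it. Furthermore,*

$$\|M(\Lambda)-\Lambda^*\|=\epsilon\|\Lambda-\Lambda^*\|.\tag{8}$$

*Proof.* See Appendix A.2.

Thus $t$ steps of population EM multiply the initial error by exactly $\epsilon^t$.

### 5.4. Sample Theory

To apply Lemma 1 to the sample, we need $S_n\phi$ to be close to $S\phi$.

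**Lemma 2.** (Uniform Law for Increments) *Let $\xi\ge0$ be a weight attached to each interval, with $S\xi<\infty$, and let $F$ be continuous on $[0,U]^3$. Then, almost surely,*

$$\sup_{\Lambda_1,\Lambda_2,\Lambda_3\in\Theta}\big|(S_n-S)[\xi F(\Delta\Lambda_1,\Delta\Lambda_2,\Delta\Lambda_3)]\big|\to0.$$

*Proof.* See Appendix B.1.

**Proposition 1.** (Uniform Strong Consistency of the M-Step) *Let $D_n=\sup_{\Lambda,\Lambda'\in\Theta}|(S_n-S)\phi|$. Almost surely, $D_n\to0$ and, for all $n$ and all $\Lambda,\Lambda'\in\Theta$,*

$$\frac{\|\Lambda'-M(\Lambda)\|^2}{4U}\le D_n+Q_n(M(\Lambda)|\Lambda)-Q_n(\Lambda'|\Lambda).\tag{9}$$

*In particular, for any choice of maximizers,*

$$\sup_{\Lambda\in\Theta}\|M_n(\Lambda)-M(\Lambda)\|\le\delta_n:=2\sqrt{UD_n}\to0\quad\text{a.s.}$$

*Proof.* See Appendix B.2.

The next theorem is the main result. Maximizers may be tied, so we fix the notation: if $\Lambda^{(k+1)}$ is itself a maximizer over all of $\Theta_{n_{k+1}}$, then $M_{n_{k+1}}(\Lambda^{(k)})$ denotes that maximizer.

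**Theorem 2.** *For every $\Lambda^{(0)}\in\Theta$, every $R\in(0,\infty]$, and all sample sizes, a sample EM sequence satisfies*

$$\|\Lambda^{(t)}-\Lambda^*\|\le\epsilon^t\|\Lambda^{(0)}-\Lambda^*\|+\sum_{k=0}^{t-1}\epsilon^{\,t-1-k}\,\|M_{n_{k+1}}(\Lambda^{(k)})-M(\Lambda^{(k)})\|.\tag{10}$$

*Proof.* See Appendix B.3.

**Corollary 1.** (Strong Consistency) *For every $\eta>0$ there are a deterministic $t_0$ and an almost surely finite $n_0$ such that every sample EM sequence with all sample sizes at least $n_0$ satisfies*

$$\|\Lambda^{(t)}-\Lambda^*\|<\eta\quad\text{for all }t\ge t_0.$$

*Proof.* Choose $t_0$ with $\epsilon^{t_0}U\sqrt{\mathbb EK}<\eta/2$. By Proposition 1, choose $n_0$ with $\delta_n\le(1-\epsilon)\eta/2$ for all $n\ge n_0$. Sum the geometric series in (10). ∎

For large samples the ball plays no role. If $\Lambda\in B_R(\Lambda^*)$ and $\delta_n<(1-\epsilon)R$, then $\|M_n(\Lambda)-\Lambda^*\|\le\epsilon R+\delta_n<R$. For such sample sizes, a sequence (3) started in the ball therefore exists and is an unrestricted EM sequence.

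**Recovering the original statement.** Theorem 2 of Moreno et al. (2020a) assumes $0<r\le R$, $0<\gamma<\nu$, $\Lambda^{(0)}\in B_r(\Lambda^*)\cap\Theta$, and population contractivity. Contractivity means that, for $\Lambda\in B_r(\Lambda^*)\cap\Theta$ and $\Lambda'\in B_R(\Lambda^*)\cap\Theta$,

$$Q(\Lambda'|\Lambda)\ge Q(\Lambda^*|\Lambda)\ \Longrightarrow\ \|\Lambda'-\Lambda^*\|\le\frac\gamma\nu\|\Lambda-\Lambda^*\|.$$

With sample sizes indexed as in their proof, their conclusion is

$$\|\Lambda^{(t)}-\Lambda^*\|\le\Big(\frac\gamma\nu\Big)^t\|\Lambda^{(0)}-\Lambda^*\|+\sum_{k=0}^{t-1}\|M_{n_{k+1}}(\Lambda^{(k)})-M(\Lambda^{(k)})\|.\tag{11}$$

Their assumptions give $\|\Lambda^*\|>0$. Apply their contractivity hypothesis to $\Lambda=\theta\Lambda^*$ and $\Lambda'=M(\Lambda)$, with $\theta<1$ close to $1$. Theorem 1 gives $\epsilon\le\gamma/\nu$. The same test excludes $\epsilon=1$, since then $W=\Delta\Lambda$ and $\Lambda'=\Lambda$ is a maximizer. Hence (10) implies (11) for every admissible pair $\gamma,\nu$.

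Proposition 1 contains their Proposition 2, and Corollary 1 contains their Corollary 1. If each iteration draws a fresh sample, apply Proposition 1 to each of the $t_0$ sample sequences to obtain $\|\Lambda^{(t_0)}-\Lambda^*\|<\eta$.

In their corollary, as in ours, the sample sizes are chosen through almost sure convergence and so depend on the sample path. This is unavoidable in general: at any fixed sample size, all counts may be observed and equal to zero with positive probability.

### 5.5. Extending to Other Methods

This subsection is not needed for the main result. Inequality (9) does not involve $\Theta_n$, so it also applies to other convex sieves $\Theta_n\subset\Theta$, such as the monotone splines of Lu et al. (2007).

Suppose that $\Delta\Lambda^*\ge c>0$ almost surely, and that some $\Lambda_n^*\in\Theta_n$ satisfies $e_n=\sup|\Lambda_n^*-\Lambda^*|\to0$. For $\Lambda\in\Theta_n$, the function $(1-\epsilon)\Lambda_n^*+\epsilon\Lambda$ lies in $\Theta_n$. Its increments differ from $m$ by at most $2(1-\epsilon)e_n\le2e_nm/c$. Once $2e_n<c$, any maximizer $M_n(\Lambda)$ over $\Theta_n$ therefore satisfies

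$$Q_n(M(\Lambda)|\Lambda)-Q_n(M_n(\Lambda)|\Lambda)\le-\log(1-2e_n/c)\,S_n[\Delta N+U]+2e_nS_n1.$$

The right side does not depend on $\Lambda$ and tends to zero almost surely. By (9), the M-step is strongly consistent uniformly over $\Lambda\in\Theta_n$. The proof of Theorem 2 is unchanged, so Corollary 1 holds for runs that use one sample size $n$ and start in $\Theta_n$.

## 6. Discussion

Population functional EM moves along the line segment from its starting point to the true mean function, and sample EM follows it up to a uniformly vanishing error. Consistency therefore needs neither a good initialization nor a small missingness probability.

The closed form does rely on a constant missingness probability. If that probability varies with the interval, the conditional means of the filled-in counts need not be the increments of any one function. Our argument also gives no rate in $n$.

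## A. Proofs Related to Theorem 1

### A.1. Proof of Lemma 1

Assumptions 1 and 4 give

$$\mathbb E[\Delta N\mid K,T]=\Delta\Lambda^*,\qquad \mathbb E[W\mid K,T]=m.\tag{12}$$

By the first identity, after discarding a null set we have $\Delta N=0$ whenever $\Delta\Lambda^*=0$.

If $m=0$, then $\Delta\Lambda^*=\Delta\Lambda=0$. Hence $W=0$, and both sides of (6) equal $-x$. If $m>0$, then (6) follows from $\log z\le2(\sqrt z-1)$ at $z=x/m$.

Next, $|mh|=2\sqrt m\,|\sqrt x-\sqrt m|\le2\sqrt{Um}$. Since $h$ depends only on $(K,T)$, (12) gives $S|Wh|=S|mh|<\infty$ and

$$S\phi=S[mh+m-x]=-S\big(\sqrt x-\sqrt m\big)^2\le-\frac{S(x-m)^2}{4U}.$$

The last step uses $(\sqrt x+\sqrt m)^2\le4U$. This is (7). ∎

### A.2. Proof of Theorem 1

By (12), $Q(M(\Lambda)|\Lambda)=S[m\log m-m]$ is finite. Applying $S$ to (6) and using (7),

$$Q(\Lambda'|\Lambda)\le Q(M(\Lambda)|\Lambda)-\frac{\|\Lambda'-M(\Lambda)\|^2}{4U}.$$

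This proves maximality and uniqueness up to distance zero. Equation (8) follows from $M(\Lambda)-\Lambda^*=\epsilon(\Lambda-\Lambda^*)$. ∎

## B. Proofs Related to Theorem 2

### B.1. Proof of Lemma 2

Write $u=T_{j-1}$ and $v=T_j$ for the endpoints of an observation interval. Define a finite measure on $[0,\tau]$ by

$$\rho(A)=S\big[\xi\,(1_A(u)+1_A(v))\big],$$

and define $\rho_n$ in the same way from $S_n$.

Fix $\eta>0$. Since $F$ is bounded and uniformly continuous, there is $L>0$ such that

$$|F(z)-F(z')|\le\eta+L\sum_{l=1}^3|z_l-z_l'|\quad\text{for all }z,z'\in[0,U]^3.\tag{13}$$

Cut $[0,\tau]$ at its endpoints and at finitely many quantiles of $\rho$, so that every open interval between consecutive cut points has $\rho$-mass less than $\eta/L$. By the strong law, almost surely the same holds for $\rho_n$ for all large $n$. Call these open intervals and the individual cut points *cells*. Let $\pi$ send each point to the midpoint of its cell, so that $\pi$ is nondecreasing and fixes the cut points.

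Let $\Lambda\in\Theta$. Then $\Lambda\circ\pi\in\Theta$. On a cell $(p,q)$ we have $|\Lambda-\Lambda\circ\pi|\le\Lambda(q)-\Lambda(p)$, and these bounds sum to at most $U$. Hence

$$S\big[\xi\,|\Delta\Lambda-\Delta(\Lambda\circ\pi)|\big]\le\int|\Lambda-\Lambda\circ\pi|\,d\rho\le U\eta/L.\tag{14}$$

For all large $n$, the same holds with $S_n$ and $\rho_n$, simultaneously for all $\Lambda$.

Let $f=F(\Delta\Lambda_1,\Delta\Lambda_2,\Delta\Lambda_3)$, and let $f^\pi$ be the same expression with each $\Lambda_l$ replaced by $\Lambda_l\circ\pi$. By (13) and (14),

$$S[\xi|f-f^\pi|]\le\eta(S\xi+3U),$$

and likewise for $S_n$. The value of $f^\pi$ depends only on which cells contain $u$ and $v$. So for all large $n$,

$$|(S_n-S)[\xi f]|\le\eta(S_n\xi+S\xi+6U)+\max|F|\sum_{\text{cells }I,J}\big|(S_n-S)[\xi1_I(u)1_J(v)]\big|.$$

The right side does not depend on $\Lambda_1,\Lambda_2,\Lambda_3$. The sum has finitely many terms, so by the strong law the right side tends to $\eta(2S\xi+6U)$ almost surely. Let $\eta\to0$ along a sequence. ∎

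### B.2. Proof of Proposition 1

Write $a=\Delta\Lambda^*$ and $y=\Delta\Lambda$, so that $m=(1-\epsilon)a+\epsilon y$. Put $\xi=(1-s)\Delta N/a$ when $a>0$, and $\xi=0$ otherwise. Then $W=\xi a+sy$, and $S\xi\le\mathbb EK$ by (12). Thus

$$\phi=\xi\cdot(ah)+s\cdot(yh)+1\cdot(m-x).$$

Each of $ah$, $yh$ and $m-x$ is a continuous function of $(a,y,x)\in[0,U]^3$. This is clear except for the first two where $m=0$. There it follows from

$$(1-\epsilon)|ah|+\epsilon|yh|=|mh|\le2\sqrt{Um}.$$

Lemma 2, applied with the weights $\xi$, $s$ and $1$, gives $D_n\to0$ almost surely.

Applying $S_n$ to (6) and then using (7),

$$Q_n(\Lambda'|\Lambda)-Q_n(M(\Lambda)|\Lambda)\le S_n\phi\le D_n-\frac{\|\Lambda'-M(\Lambda)\|^2}{4U}.$$

This is (9). For $\Lambda'=M_n(\Lambda)$ the left side is nonnegative by (2), so $\|M_n(\Lambda)-M(\Lambda)\|^2\le4UD_n$. ∎

### B.3. Proof of Theorem 2

Put $\widehat\Lambda=M_{n_{k+1}}(\Lambda^{(k)})$. Either $\widehat\Lambda=\Lambda^{(k+1)}$, or $\widehat\Lambda$ has a strictly larger value of $Q_{n_{k+1}}(\cdot|\Lambda^{(k)})$. In the second case, (3) shows that $\widehat\Lambda$ lies outside $B_R(\Lambda^*)$, while $\Lambda^{(k+1)}$ lies inside. In both cases, the triangle inequality and (8) give

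$$\|\Lambda^{(k+1)}-\Lambda^*\|\le\|\widehat\Lambda-\Lambda^*\|\le\epsilon\|\Lambda^{(k)}-\Lambda^*\|+\|\widehat\Lambda-M(\Lambda^{(k)})\|.$$

Iterating over $k=0,\dots,t-1$ gives (10). If $M_n$ in (10) is instead read as the step restricted to the ball, then $\widehat\Lambda=\Lambda^{(k+1)}$ always, and the same display proves that version. ∎
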